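# Instance-Optimal Particle-based Approximation of Discrete Distributions (IOPAD)

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting distinct particles in proportion to their target probabilities minimizes the Kullback–Leibler (KL) divergence from a discrete target. These weights can nevertheless estimate expectations polynomially worse than plain frequencies.

We determine the smallest mean squared error with which bounded expectations can be estimated from the particles, and we give weights that attain it without the normalizing constant. For $N\ge4$ independent draws from any target, our weights are within a universal constant of every estimator, including nonlinear ones that know the target. The ratio tends to one when the expected number of states drawn exactly once diverges. The same weights are optimal up to a constant in total variation. For a single Markov chain, we obtain upper and lower bounds for each target that match up to constant factors in the error and the run length, without knowledge of the relaxation time.

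## 1 Introduction

A particle-based method, such as Markov Chain Monte Carlo (MCMC), represents a discrete target by finitely many weighted states. The sampler usually computes the score, or unnormalized probability, of each state, so the weights need not be frequencies.

Afshar, Francis and Cripps (2024) prove that weights proportional to the scores, which they call OPAD, uniquely minimize the KL divergence from the target on a given particle set. The minimum is $-\log(1-M)$, where $M$ is the target mass outside the set. These weights also appear in Saeedi et al. (2017).

Particles are mostly used to compute expectations, and there OPAD has a bias that can dominate the error (García-Donato and Martínez-Beneito, 2011; Clyde and Ghosh, 2012). We therefore ask for more:

*Is there one weighting of the particles that, on every target, estimates bounded expectations as well as any method can, while staying about as close to the target as the particles allow?*

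We prove that there is:

*It suffices to add a thresholded estimate of the unseen part of the target to OPAD. For $N$ independent draws from probabilities $p_x$, with $m=\mathbb EM$, the resulting mean squared error has order*
$$\sum_x p_x^2(1-p_x)^N+\min\{m^2,\ m/N\},$$
*and no estimator does better in order.*

For example, if the $j$-th largest probability has order $j^{-2}$, then frequencies and OPAD both have error of order $N^{-1}$, while the optimum is $N^{-3/2}$.

The form of our correction comes from earlier work. It uses the inverse inclusion probabilities of Horvitz and Thompson (1952), which Clyde and Ghosh (2012) applied to this problem, and the missing-mass estimate of Good (1953). Braams (2026) develops closely related estimators for revealed scores. Liu et al. (2019) sum exactly over heavy states and sample the rest. The Horvitz–Thompson variance is known to be a lower bound for *unbiased* estimators (Godambe and Joshi, 1965; Aronow and Lopatto, 2026). Our contribution is optimality on each target against *all* estimators, at finite $N$ and with an unknown normalizing constant.

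For MCMC we hold out parts of the chain, as Pananjady et al. (2024) and Skorski (2026) do to estimate the missing mass. Skorski's Lemma 2 bounds held-out averages in terms of the uniform mixing time. We prove a decoupling inequality that needs only the relaxation time, with no dependence on the size of the state space.

## 2 Instance-Optimal Particle-based Approximation (IOPAD)

Let the target $\pi^*$ have countable support $\mathcal X$ and score function $\pi\propto\pi^*$. Write $p_x=\pi^*(x)$. For a signed measure $\nu$, put $\nu(f)=\sum_x\nu(x)f(x)$. If $\nu\ge0$, its total mass is $|\nu|$. The letter $C$ denotes universal constants that may change between occurrences.

A sampler produces a finite nonempty set $S$ of distinct particles. Put
$$M=\pi^*(S^c),\qquad \rho_x=\mathbb P(x\in S),\qquad q_x=1-\rho_x .$$
The OPAD on $S$ is $P_S=\pi^*(\cdot\mid S)$, which is computable from the scores.

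An *estimator* $T$ of $\pi^*(f)$ is any function of the run and of the values of $f$ on $S$. It may be randomized, and it may depend on $\pi^*$ and on the sampler. The sampler does not depend on $f$. Define
$$R(T)=\sup_{f:\ \|f-\pi^*(f)\|_\infty\le1}\mathbb E\,(T-\pi^*(f))^2,\qquad R^*=\inf_TR(T).$$
A *weighting* is a random distribution $W$ on $S$ that does not depend on $f$. It gives the estimator $W(f)$. When bounding $R(W)$, we may assume that $\pi^*(f)=0$ and $|f|\le1$.

**Definition.** Let $S$ be the set of distinct states among $N$ independent draws from $\pi^*$. Let $NG$ be the number of states drawn exactly once. Put
$$b(u)=\frac{(1-u)^N}{\sum_{j=0}^{N-1}(1-u)^j},\qquad \beta(x)=b\big((1-G)P_S(x)\big)\quad(x\in S).$$
The *IOPAD* weighting is
$$W=(1-|c|)P_S+c,\qquad c=\Big(1-\frac2{N|\beta|}\Big)_+\beta,\tag{1}$$
with $c=0$ if $\beta=0$.

On $[0,1)$ we have $b(u)=1/\sum_{j=1}^N(1-u)^{-j}$, so $b$ decreases from $b(0)=1/N$. Hence $|c|\le1$ and $W$ is a distribution. It needs no further score evaluations.

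We use two propositions, both valid for any sampler. The first is proved in Appendix A.

**Proposition 1 (A lower bound for any sampler).** *Suppose $\mathbb E|S|<\infty$. For any $L\subseteq\mathcal X$, $\alpha\in(0,1)$ and numbers $a_x\in[0,\alpha]$,*
$$R^*\ge\frac{1-\alpha^2}{(1+\pi^*(L))^2}\left[\sum_{x\in L}p_x^2q_x+\frac{\big(\sum_{x\in L}p_xq_xa_x\big)^2}{10+\sum_{x\in L}\rho_xa_x^2}\right].$$

**Proposition 2 (Correcting an OPAD).** *Let $A\subseteq\mathcal X$ be finite and nonempty, and let $c\ge0$ with $|c|\le1$. Put $W=(1-|c|)P_A+c$ and $d=c-\pi^*|_{A^c}$. Then*
$$W(f)-\pi^*(f)=d(f)-d(1)P_A(f),\tag{2}$$
$$\mathrm{TV}(W,\pi^*)\le\max\{\pi^*(A^c),|c|\}.\tag{3}$$

*Proof.* Subtracting $\pi^*=(1-\pi^*(A^c))P_A+\pi^*|_{A^c}$ from $W$ gives (2). Both $W$ and $\pi^*$ dominate $(1-\max\{\pi^*(A^c),|c|\})P_A$, which gives (3). ∎

For independent draws, $q_x=(1-p_x)^N$. Define
$$m=\sum_xp_xq_x,\qquad s=\sum_xp_x^2q_x,\qquad V=\sum_x\frac{p_x^2q_x}{\rho_x},\qquad \Lambda=\sum_xp_x\log\frac1{\rho_x},$$
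and put $\psi(u)=\min\{u^2,u/N\}$ and $\Psi=s+\psi(m)$.

**Theorem 1 (Main Theorem).** *Let $\pi^*$ be any discrete target, and let $W$ be the IOPAD of $N\ge4$ independent draws.*

1. *The least possible risk has order $\Psi$, and $W$ attains it:*
$$\Psi/C\le R^*\le R(W)\le C\Psi .$$

2. *If $\pi^*$ is fixed and $N\to\infty$ along a sequence on which $Nm\to\infty$, then*
$$R^*=(1+o(1))V\qquad\text{and}\qquad R(W)=(1+o(1))V .$$

3. *Every weighting has expected total variation at least $m$, and*
$$\mathbb E\,\mathrm{TV}(W,\pi^*)\le m+C\min\{m,\sqrt V\}.$$

4. *Every weighting $W'$ with $\mathbb EW'=\pi^*$ has expected KL divergence at least $\Lambda$, and*
$$\mathbb ED_{\rm KL}(W\|\pi^*)\le\mathbb ED_{\rm KL}(P_S\|\pi^*)+C\Lambda .$$

Since $P_S$ minimizes KL divergence on $S$, Part 4 puts $W$ within a universal constant of every unbiased weighting. Section 4.2 shows that no weighting satisfying Part 1 can be within a universal constant of $P_S$ itself.

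*Proof.*

**Step 1: elementary bounds.** The function $u+b(u)=1/\sum_{j<N}(1-u)^j$ increases while $b$ decreases, so $b$ is 1-Lipschitz. Put $b_x=b(p_x)=p_xq_x/\rho_x$. Then $V=\sum_xp_xq_x(p_x+b_x)$ and $\max\{p_x,1/N\}\le p_x+b_x\le p_x+1/N$. Therefore
$$\max\{s,m/N\}\le V\le s+m/N,\qquad \Psi\le2V.\tag{4}$$

We also need
$$m':=\sum_xp_x(1-p_x)^{N-2}\le Cm,\qquad s':=\sum_xp_x^2(1-p_x)^{N-2}\le C\Psi.\tag{5}$$
States with $p_x\le3/4$ contribute at most $16m$ and $16s$. Suppose one state has mass $1-\epsilon>3/4$. The other states then give $m\ge\epsilon(3/4)^N$. The large state contributes to either sum at most
$$\epsilon^{N-2}\le\epsilon^24^{4-N}\le256(4/9)^Nm^2\le256m^2/N\le256\psi(m).$$
As $\psi(m)\le m$, this proves (5).

**Step 2: second moments.** Let $I_x=\mathbf 1\{x\in S\}$. For $x\ne y$ we have $\mathrm{Cov}(I_x,I_y)=(1-p_x-p_y)^N-q_xq_y$. By the mean value theorem,
$$-Np_xp_y(1-p_x)^{N-1}(1-p_y)^{N-1}\le\mathrm{Cov}(I_x,I_y)\le0.\tag{6}$$
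In particular, $\mathbb EM^2\le s+m^2$.

Let $h(x)=b_xI_x$ and $\xi=h-\pi^*|_{S^c}$, so that $\xi(x)=p_x(I_x/\rho_x-1)$. Since $\|\xi\|_1\le2$, we may expand squares term by term. Put
$$\Delta=\sum_{x\ne y}\frac{p_xp_y}{\rho_x\rho_y}\,|\mathrm{Cov}(I_x,I_y)| .$$
Then $0\le\mathbb E\xi(1)^2=V-\Delta$. Hence, for $|f|\le1$,
$$\mathbb E\xi(f)^2\le V+\Delta\le2V.\tag{7}$$

Next we use the standard expansion of the Good–Turing error. If $N_x$ is the count of $x$, then $G-M=\sum_x(\mathbf 1\{N_x=1\}/N-p_x\mathbf 1\{N_x=0\})$. With $t_{xy}=p_x+p_y$,
$$\mathbb E(G-M)^2=\frac1N\sum_xp_x(1-p_x)^{N-1}+s+\sum_{x\ne y}p_xp_y(1-t_{xy})^{N-2}\Big(t_{xy}^2-\frac1N\Big).$$
Since $t_{xy}^2\le2p_x^2+2p_y^2$, the last sum is at most $4s'$. By (4) and (5),
$$\mathbb E(G-M)^2\le CV.\tag{8}$$

**Step 3: the upper bound in Part 1.** On $S$ we have $p_x=(1-M)P_S(x)$. As $b$ is decreasing and 1-Lipschitz,
$$|\beta(x)-h(x)|\le|G-M|\,P_S(x),\qquad \beta(x)\le h(x)+G\,P_S(x).\tag{9}$$
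Also $\|c-\beta\|_1\le2/N$. So the measure $d=c-\pi^*|_{S^c}$ satisfies $\|d-\xi\|_1\le|G-M|+2/N$. Equations (2), (7) and (8) give
$$R(W)\le C(V+N^{-2}).$$
If $Nm\ge1$, then $N^{-2}\le V\le\Psi$ by (4), and we are done.

For the other case, note that numbers $z_x\in[0,1/N]$ satisfy
$$\Big(\sum_xz_x-\frac1N\Big)_+^2\le\sum_{x\ne y}z_xz_y .$$
Applying this to $h(x)$ and to $\mathbf 1\{N_x=1\}/N$, and using (6), we get
$$\mathbb E(|h|-1/N)_+^2\le\Big(\sum_x\rho_xb_x\Big)^2=m^2,$$
$$\mathbb E(G-1/N)_+^2\le\sum_{x\ne y}p_xp_y(1-t_{xy})^{N-2}\le(m')^2 .$$
By (9), $|c|=(|\beta|-2/N)_+\le(|h|-1/N)_++(G-1/N)_+$. Thus, for every value of $m$,
$$\mathbb E|c|^2\le Cm^2.\tag{10}$$
Now (3) gives $R(W)\le4\mathbb E(M^2+|c|^2)\le C(s+m^2)$, which equals $C\Psi$ when $Nm<1$.

**Step 4: the lower bound in Part 1.** Apply Proposition 1 with $L=\mathcal X$, $\alpha=1/2$ and $a_x=q_x/2$. Put $u=\sum_xp_xq_x^2$. Since $\rho_x\le Np_x$,
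$$R^*\ge\frac3{16}\Big(s+\frac{u^2}{40+Nu}\Big)\ge\frac3{16}\Big(s+\frac{\psi(u)}{41}\Big).$$
Split $m=m_1+m_2$, where $m_1$ collects the states with $p_x\le1/N$. These have $q_x\ge1/4$, so $m_1\le4u$. The remaining states give $\psi(m_2)\le m_2/N\le s$. Hence
$$\psi(m)\le4\psi(m_1)+4\psi(m_2)\le64\psi(u)+4s,$$
which proves Part 1.

**Step 5: Part 2.** The hypothesis implies $\max_xp_x<1$ and, by (4), $N^2V\to\infty$. Quantities exponentially small in $N$ are therefore $o(V)$. Fix $\eta\in(0,1/4)$ and a finite set $H$ whose complement $L$ has mass at most $\eta$.

For the lower bound, take $a_x=\alpha Nb_x$ in Proposition 1. Put $v=\sum_Lp_xq_xb_x=\sum_L\rho_xb_x^2$. The bracket in the proposition is
$$\sum_Lp_x^2q_x+\frac{\alpha^2N^2v^2}{10+\alpha^2N^2v}\ \ge\ \sum_Lp_xq_x(p_x+b_x)-\frac{10}{\alpha^2N^2}=V-o(V).$$
Letting $\alpha,\eta\to0$ gives $\liminf R^*/V\ge1$.

For the upper bound, dominated convergence gives $NV=\sum_xp_x\,Nb_x\to0$. By (6),
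$$\Delta\le\frac{NV^2}{(1-\max_xp_x)^2}=o(V).\tag{11}$$
Let $E$ be the event that every state of $H$ is drawn at least twice and at most $2\eta N$ draws fall in $L$. Its complement has exponentially small probability, by Hoeffding's inequality.

On $E$ we have $M\le\eta$, $G\le1/2$ and $P_S(L)\le\eta$. For $x\in H$, both $\beta(x)$ and $h(x)$ are at most $b(p_x/2)$, which is exponentially small. Using (9) on $L$, we obtain
$$\|d-\xi\|_1\le\eta|G-M|+O(1/N).$$
If $\pi^*(f)=0$ and $|f|\le1$, then $|P_S(f)|\le M/(1-M)\le2\eta$. So, on $E$, equation (2) gives
$$|W(f)|\le|\xi(f)|+2\eta|\xi(1)|+2\eta|G-M|+O(1/N),$$
uniformly in $f$. Off $E$ we use $|W(f)|\le1$. By (7), (8) and (11), $\limsup\sqrt{R(W)/V}\le1+C\eta$. Letting $\eta\to0$ proves Part 2.

**Step 6: Part 3.** Any distribution on $S$ is at total variation distance at least $M$ from $\pi^*$. By (3) and (9),
$$\mathrm{TV}(W,\pi^*)-M\le(|c|-M)_+\le\min\{|c|,\ |\xi(1)|+|G-M|\}.$$
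Take expectations and apply (7), (8) and (10).

**Step 7: Part 4.** If $\mathbb EW'=\pi^*$, then $\mathbb E[W'(x)\mid x\in S]=p_x/\rho_x$. Jensen's inequality, conditionally on $x\in S$, gives
$$\mathbb E\Big[W'(x)\log\frac{W'(x)}{p_x}-W'(x)+p_x\Big]\ge p_x\log\frac1{\rho_x}.$$
The integrands are nonnegative and sum to $D_{\rm KL}(W'\|\pi^*)$. This proves the lower bound.

For the upper bound, write $D_{\rm KL}(W\|\pi^*)=D_{\rm KL}(P_S\|\pi^*)+D_{\rm KL}(W\|P_S)$. By (9), $W\le(1+G)P_S+h$. Also $1+h(x)/P_S(x)\le1/\rho_x$ on $S$. Therefore
$$D_{\rm KL}(W\|P_S)\le G+\sum_{x\in S}\big(2P_S(x)+h(x)\big)\log\Big(1+\frac{h(x)}{P_S(x)}\Big)\le G+2|h|+\sum_xh(x)\log\frac1{\rho_x}.$$
The expectation of the right side is at most $m'+2m+\Lambda$. This is at most $C\Lambda$, by (5) and $q_x\le\log(1/\rho_x)$. ∎

Splitting $s$ at $p_x=3\log N/N$ gives $V\le(1+3\log N)m/N+N^{-3}$. So if $Nm/\log N\to\infty$, then $\sqrt V=o(m)$. In that case IOPAD has the optimal leading constant for expectations and for total variation at once.

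## 3 MCMC and IOPAD

Let $X_1,\dots,X_N$, with $N\ge5$, be a stationary Markov chain with invariant law $\pi^*$ and kernel $K$. Let $\Pi f=\pi^*(f)$. We assume that
$$\|K-\Pi\|_{L^2(\pi^*)}\le1-1/\tau\tag{12}$$
for some $\tau\ge1$. For a reversible chain, the least such $\tau$ is the absolute relaxation time. Reversibility is not required.

The inclusion probabilities now depend on $K$, so we estimate the correction from the chain itself. Put $\ell=\lfloor N/5\rfloor$ and take five consecutive segments of length $\ell$. Let $A$ be the set of states in the first segment, and put $U=A^c$ and $M_A=\pi^*(U)$. Let $\mu_3,\mu_5$ be the empirical distributions of the third and fifth segments. Define
$$g=\min\{\mu_3(U),\mu_5(U)\},\qquad W^{\rm MC}=(1-g)P_A+g\,\mu_3(\cdot\mid U),\tag{13}$$
where the last term is zero if $g=0$. This rule uses neither $\tau$ nor the normalizing constant.

Put
$$n=N/\tau,\qquad \bar m(t)=\sum_xp_xe^{-tp_x},\qquad\Gamma(t)=\min\{\bar m(t)^2,\ \bar m(t)/t\}.$$

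**Theorem 2.**

1. *For every target and every kernel satisfying (12),*
$$R(W^{\rm MC})\le C\Big(\min\Big\{\mathbb EM_A^2,\ \frac{\mathbb EM_A}{n}\Big\}+e^{-n/10}\Big)\le C\,\Gamma(n/20).$$
*Moreover, $\mathbb E\,\mathrm{TV}(W^{\rm MC},\pi^*)^2\le2\mathbb EM_A^2+Ce^{-n/10}$.*

2. *For every target with $\max_xp_x\le1/2$ and every $\tau\in[1,N]$, some reversible kernel satisfying (12) has*
$$R^*\ge\Gamma(8n)/C .$$

The Monte Carlo error $\tau/N$ is thus multiplied by the missing mass. Since $\bar m(t)\to0$, the risk is $o(1/N)$ for every fixed chain satisfying (12).

The difficulty is that $U$ depends on the chain, and (12) does not make distant segments close to independent in total variation. The following proposition, proved in Appendix B, shows that the second moments we need still decouple.

**Proposition 3 (Decoupling).** *Let $\widetilde U$ be a copy of $U$ independent of the chain. Let $\nu,\nu'\in\{\mu_3,\mu_5,\mu_3-\pi^*,\mu_5-\pi^*\}$ and $|f|\le1$. Then*
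$$\big|\mathbb E\,\nu(f\mathbf 1_U)\nu'(f\mathbf 1_U)-\mathbb E\,\nu(f\mathbf 1_{\widetilde U})\nu'(f\mathbf 1_{\widetilde U})\big|\le Ce^{-\ell/\tau}.$$

*Proof of Theorem 2.* Suppose that $Y$ depends on the run up to time $t$, and $Y'$ on the chain from time $t+j$ onwards. The Markov property and (12) give
$$|\mathrm{Cov}(Y,Y')|\le(1-1/\tau)^j\,\|Y\|_2\|Y'\|_2 .\tag{14}$$
Put $\xi_i=\mu_i-\pi^*$. Summing (14) over lags gives $\mathbb E\xi_i(\phi)^2\le(2\tau/\ell)\,\pi^*(\phi^2)$ for deterministic $\phi$. By Proposition 3, for $|f|\le1$,
$$\mathbb E\xi_i(f\mathbf 1_U)^2\le(2\tau/\ell)\,\mathbb EM_A+Ce^{-\ell/\tau}.$$

Apply Proposition 2 with $c=g\mu_3(\cdot\mid U)$. Since $\|c-\mu_3|_U\|_1=\mu_3(U)-g\le|\xi_3(U)|+|\xi_5(U)|$, we have
$$|d(f)|\le|\xi_3(f\mathbf 1_U)|+|\xi_3(U)|+|\xi_5(U)| .$$
By (2),
$$R(W^{\rm MC})\le C\big((\tau/\ell)\,\mathbb EM_A+e^{-\ell/\tau}\big).\tag{15}$$

For a deterministic set $B$, (14) gives $\mathbb E\mu_3(B)\mu_5(B)\le\pi^*(B)^2+e^{-\ell/\tau}$. Proposition 3 then yields
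$$\mathbb Eg^2\le\mathbb E\mu_3(U)\mu_5(U)\le\mathbb EM_A^2+Ce^{-\ell/\tau}.$$
By (3),
$$\tfrac14R(W^{\rm MC})\le\mathbb E\,\mathrm{TV}(W^{\rm MC},\pi^*)^2\le2\mathbb EM_A^2+Ce^{-\ell/\tau}.\tag{16}$$
As $\ell\ge N/10$, this proves the bounds stated in terms of $M_A$.

To bound $M_A$, we use the standard hitting argument based on the decomposition of Rozenman and Vadhan (2005). The operator $K-\Pi/\tau$ preserves the constants and their orthogonal complement, and has norm at most $1-1/\tau$ on each. Let $D$ be multiplication by $\mathbf 1\{\cdot\ne x\}$. Since $\|D\Pi D\|=1-p_x$, we get $\|DKD\|\le1-p_x/\tau$. Hence
$$\mathbb P(x\notin A)=\langle D1,(DKD)^{\ell-1}D1\rangle_{\pi^*}\le e^{-\ell p_x/\tau}.$$
Minkowski's inequality gives $\mathbb EM_A\le\|M_A\|_2\le\bar m(n/20)$. Finally, $\Gamma(t)\ge e^{-2t}$, so $e^{-n/10}\le\Gamma(n/20)$. This proves Part 1.

For Part 2, take $K=(1-1/\tau)I+\Pi/\tau$. Since $p_x\le1/2$ and $n\ge1$,
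$$q_x=(1-p_x)(1-p_x/\tau)^{N-1}\ge e^{-4np_x},\qquad\rho_x\le2np_x .$$
Proposition 1 with $L=\mathcal X$, $\alpha=1/2$ and $a_x=e^{-4np_x}/2$ gives
$$R^*\ge\frac3{16}\cdot\frac{\bar m(8n)^2}{40+2n\,\bar m(8n)}\ge\Gamma(8n)/C.\qquad∎$$

A burn-in can replace stationarity. After $t$ steps from a state $x$, the density of the chain relative to $\pi^*$ is within $e^{-t/\tau}/\sqrt{p_x}$ of $1$ in $L^2(\pi^*)$. The squared error is at most one, so the risk increases by at most this amount.

### 3.1 IOPAD+

The OPAD+ method of Afshar et al. (2024) also keeps rejected Metropolis–Hastings proposals. We can use these too, and we can give most of the run to the set $A$. Choose any integer $1\le\ell\le N/5$, and use the last $4\ell$ iterations as segments two to five. Let $A$ contain every state of $\mathcal X$ scored in the first $N-4\ell$ iterations. Define $W^+$ by (13).

**Corollary 1.** *For a stationary Metropolis–Hastings chain satisfying (12),*
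$$R(W^+)\le C\Big(\min\Big\{\mathbb EM_A^2,\ \frac\tau\ell\,\mathbb EM_A\Big\}+Ne^{-\ell/\tau}\Big).$$

*Proof.* Inequality (14) still holds when the past includes the proposals. Apply inequality (17) of Appendix B with $\gamma\equiv1$, for which $\gamma(A)\le N$ and $\|\nu\|_*\le2$. This gives Proposition 3 with error $CNe^{-\ell/\tau}$. The derivations of (15) and (16) are otherwise unchanged. ∎

## 4 Examples

Both examples use independent draws.

### 4.1 Power-law targets

Let $p_j\asymp j^{-r}$ with $r>1$. Split each sum at $j=N^{1/r}$. Below this index, use $q_j\le e^{-Np_j}$. Above it, use $q_j\asymp1$ and $\rho_j\asymp Np_j$. With constants depending on the target,
$$m\asymp\Lambda\asymp N^{-1+1/r},\qquad s\asymp V\asymp N^{-2+1/r}.$$
OPAD misestimates $p_1$ by at least $p_1M$, whether or not state 1 is drawn. Together with (3), this gives $p_1^2m^2\le R(P_S)\le4(s+m^2)$. The risks therefore compare as follows.

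| Method | Order of the risk |
|---|---|
| Frequencies | $N^{-1}$ |
| OPAD | $N^{-2+2/r}$ |
| IOPAD | $N^{-2+1/r}$ |
| Best estimator knowing $\pi^*$ | $N^{-2+1/r}$ |

OPAD is worse than frequencies when $r<2$. IOPAD improves on both by a power of $N$ for every $r>1$. It has the optimal leading constant in risk and in total variation. Since $\Lambda\asymp m\le\mathbb ED_{\rm KL}(P_S\|\pi^*)$, its KL divergence also has the smallest possible order on these targets.

### 4.2 A target on which KL optimality must be given up

Give one state mass $1/2$, and give each of $J=N2^N$ further states mass $1/(2J)$. Then
$$\mathbb ED_{\rm KL}(P_S\|\pi^*)\le\log2+2^{-N}\log(2J)=O(1).$$
Frequencies show that $R^*\le1/N$.

Let $W'$ be a weighting with $R(W')\le1/16$, and let $w$ be the weight it puts on the small states. Testing with their indicator gives $\mathbb Ew\ge1/4$. At most $N$ small states are particles, so the chain rule gives $D_{\rm KL}(W'\|\pi^*)\ge w\log(J/N)$. The expected divergence is therefore at least $(N\log2)/4$.

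Hence no weighting is within a universal constant of both the least risk and the least KL divergence.

## 5 Conclusion

Score-proportional weights solve the KL problem on a fixed particle set, but they can be polynomially suboptimal for expectations. For independent draws, the correction (1) makes them optimal among all estimators on every target, up to a universal constant. The constant tends to one when $Nm\to\infty$, and the total variation distance keeps its optimal order.

For MCMC, the correction (13) is minimax over kernels with a given relaxation time, for each target with no atom above $1/2$. This holds up to constant factors in the risk and the run length. We do not determine the sharp constant for Markov chains.

## References

- Afshar, H. M., Francis, G. and Cripps, S. (2024). Optimal particle-based approximation of discrete distributions (OPAD). arXiv:2412.00545.
- Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
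- Braams, B. J. (2026). Estimating the missing mass, partition function or evidence for a case of sampling from a discrete set. arXiv:2603.13207.
- Clyde, M. A. and Ghosh, J. (2012). Finite population estimators in stochastic search variable selection. *Biometrika* 99.
- García-Donato, G. and Martínez-Beneito, M. A. (2011). Inferences in Bayesian variable selection problems with large model spaces. arXiv:1101.4368.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36.
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.
- Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *JASA* 47.
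- Liu, R., Regier, J., Tripuraneni, N., Jordan, M. I. and McAuliffe, J. (2019). Rao-Blackwellized stochastic gradients for discrete distributions. *ICML*.
- Pananjady, A., Muthukumar, V. and Thangaraj, A. (2024). Just Wing It: near-optimal estimation of missing mass in a Markovian sequence. *JMLR* 25.
- Rozenman, E. and Vadhan, S. (2005). Derandomized squaring of graphs. *RANDOM*.
- Saeedi, A., Kulkarni, T. D., Mansinghka, V. and Gershman, S. (2017). Variational particle approximations. *JMLR* 18.
- Skorski, M. (2026). Leave-Window-Out: optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443.

## Appendix A: Proof of Proposition 1

We use the van Trees argument (Gill and Levit, 1995). By taking increasing limits, we may assume that $L$ is finite.

Independently of the run, draw $\theta\in[-1,1]$ with density $w(\theta)=\frac{15}{16}(1-\theta^2)^2$. This density vanishes at $\pm1$ and satisfies $\int(w')^2/w=10$. Given $\theta$, draw independent signs $\sigma_x$, $x\in L$, with means $\theta a_x$.

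The function $f=\sigma\mathbf 1_L/(1+\pi^*(L))$ satisfies $\|f-\pi^*(f)\|_\infty\le1$. So $(1+\pi^*(L))^2R^*$ is at least the Bayes risk of estimating $F=\sum_Lp_x\sigma_x$.

Condition on the run and on the estimator's randomness, and put
$$u=\sum_{L\setminus S}p_xa_x,\qquad v=\sum_{L\cap S}a_x^2 .$$
Given $\theta$ and the observed signs, $F$ has mean $\sum_{L\cap S}p_x\sigma_x+\theta u$ and variance at least $(1-\alpha^2)\sum_{L\setminus S}p_x^2$. The conditional risk of any estimator is therefore at least
$$(1-\alpha^2)\sum_{L\setminus S}p_x^2+\mathbb E(T'-\theta u)^2$$
for some function $T'$ of the observed signs.

Let $Z$ be the derivative in $\theta$ of the log joint density of $\theta$ and the observed signs. Integration by parts gives $\mathbb E[(T'-\theta u)Z]=u$. Also,
$$\mathbb EZ^2=10+\sum_{L\cap S}\mathbb E\frac{a_x^2}{1-\theta^2a_x^2}\le\frac{10+v}{1-\alpha^2}.$$
By Cauchy–Schwarz, $\mathbb E(T'-\theta u)^2\ge(1-\alpha^2)u^2/(10+v)$.

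Now average over the run. A second use of Cauchy–Schwarz gives $\mathbb E[u^2/(10+v)]\ge(\mathbb Eu)^2/(10+\mathbb Ev)$. Since $\mathbb Eu=\sum_Lp_xq_xa_x$ and $\mathbb Ev=\sum_L\rho_xa_x^2$, the proposition follows. ∎

## Appendix B: Proof of Proposition 3

**Reduction to two moment bounds.** For any positive function $\gamma$ on $\mathcal X$, put
$$\gamma(A)=\sum_{x\in A}\gamma(x),\qquad\|\nu\|_*^2=\sum_x\frac{\nu(x)^2}{\gamma(x)}.$$
Substitute $\mathbf 1_U=1-\mathbf 1_A$ in $\nu(f\mathbf 1_U)\nu'(f\mathbf 1_U)$, and do the same for $\widetilde U$. The terms without $A$ cancel in the difference of expectations.

The term with two factors $\mathbf 1_A$ contributes
$$\sum_{x,y}\mathrm{Cov}\left(\sqrt{\gamma(x)\gamma(y)}\,f(x)f(y)\mathbf 1\{x,y\in A\},\ \frac{\nu(x)\nu'(y)}{\sqrt{\gamma(x)\gamma(y)}}\right).$$
The terms with one factor contribute
$$-\sum_x\mathrm{Cov}\left(\sqrt{\gamma(x)}\,f(x)\mathbf 1\{x\in A\},\ \frac{\nu(x)\nu'(f)}{\sqrt{\gamma(x)}}\right)$$
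and the same expression with $\nu,\nu'$ exchanged. All sums converge absolutely because $\|\nu\|_1,\|\nu'\|_1\le2$.

Apply (14) to each covariance and Cauchy–Schwarz to each sum. The difference in Proposition 3 is then at most
$$e^{-\ell/\tau}\left[\sqrt{\mathbb E\gamma(A)^2\ \mathbb E\big(\|\nu\|_*^2\|\nu'\|_*^2\big)}+2\sqrt{\mathbb E\gamma(A)}\Big(\sqrt{\mathbb E\|\nu\|_*^2}+\sqrt{\mathbb E\|\nu'\|_*^2}\Big)\right].\tag{17}$$

We choose the normalized Green function
$$\gamma(x)=\frac1\ell\sum_{j=0}^{\ell-1}K^j(x,x)\ \ge\ \frac1\ell .$$
It remains to show that $\mathbb E\gamma(A)^2\le8$ and $\mathbb E\|\nu\|_*^4\le C$.

**The visited set.** Start the chain from any law. By the strong Markov property at the first visit to $x$, the expected number of visits to $x$ in the first $2\ell$ steps is at least $\mathbb P(x\in A)\,\ell\gamma(x)$. Summing over $x$ gives $\mathbb E\gamma(A)\le2$.

Let $Y_t=\gamma(X_t)\mathbf 1\{X_t\notin\{X_1,\dots,X_{t-1}\}\}$, so that $\gamma(A)=\sum_{t\le\ell}Y_t$. We have $\sum_{j=t}^{\ell}Y_j\le\gamma(\{X_t,\dots,X_\ell\})$. By the preceding bound, this has conditional expectation at most 2 given $X_1,\dots,X_t$. Hence
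$$\mathbb E\gamma(A)^2\le2\sum_{t=1}^{\ell}\mathbb E\Big[Y_t\sum_{j=t}^{\ell}Y_j\Big]\le4\,\mathbb E\gamma(A)\le8 .$$

**The empirical measure.** Let $\mu=\ell^{-1}\sum_{t\le\ell}\delta_{X_t}$, again from any initial law. Then
$$\mathbb E\|\mu\|_*^2\le\frac2{\ell^2}\sum_{t=1}^\ell\mathbb E\left[\frac{\sum_{j=0}^{\ell-1}K^j(X_t,X_t)}{\gamma(X_t)}\right]=2 .$$
Thus $\mathbb P(\|\mu\|_*>2)\le1/2$ from every initial law.

We raise this to a fourth-moment bound by a stopping argument of Khasminskii type. Cut the segment into consecutive pieces, closing a piece as soon as the norm of $\ell^{-1}\sum_{t\in\text{piece}}\delta_{X_t}$ exceeds 2. A single step has norm $1/(\ell\sqrt{\gamma(X_t)})\le1$, so every piece has norm at most 3.

The norm is monotone on nonnegative measures. By the strong Markov property, the number $J$ of closed pieces therefore satisfies $\mathbb P(J\ge j)\le2^{-j}$. Since $\|\mu\|_*\le3(J+1)$, we obtain $\mathbb E\|\mu\|_*^4\le C$.

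In stationarity $\mathbb E\mu=\pi^*$, so Jensen's inequality gives $\|\pi^*\|_*^2\le2$. Hence $\mathbb E\|\nu\|_*^4\le C$ for all four choices of $\nu$. The bracket in (17) is bounded by a universal constant, which proves the proposition. ∎
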